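# On Estimating Marginal Parameters from a Single Ergodic System

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix an ergodic transformation $\tau$ of a nonatomic standard probability space, a family $\mathcal M$ of distributions, and a parameter $\theta$ on $\mathcal M$ with values in a separable metric space. Suppose that $\theta$ can be consistently estimated from every process $g(\tau^i\omega)$, with $g$ measurable, whose one-dimensional marginal lies in $\mathcal M$. It is shown that $\theta$ can then be consistently estimated from *every* stationary ergodic process with marginal in $\mathcal M$. This holds for Borel procedures, for both weak and strong consistency, and with no regularity conditions on $\mathcal M$ or $\theta$. An ergodic action of a countable group or monoid has this transfer property if and only if it is not strongly ergodic. For the strongly ergodic actions of a given group or monoid, one weighted histogram estimates every marginal density.

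*AMS subject classifications:* 62G05, 62G07, 60G10, 37A20.

*Key words and phrases:* Consistent estimation, density estimation, ergodic processes, strong ergodicity, orbit equivalence.

## 1 Introduction

Let $G$ be a countable monoid with identity $e$, for example the nonnegative integers or a countable group. A *$G$-system* is a standard probability space $(\Omega,\mu)$ on which $G$ acts by measure preserving maps. It is *ergodic* if every set $A$ with $\mu(A\,\Delta\, s^{-1}A)=0$ for all $s\in G$ has measure zero or one. Sets $A_1,A_2,\ldots$ are *asymptotically invariant* if $\mu(A_j\,\Delta\, s^{-1}A_j)\to0$ for each $s$. The system is *strongly ergodic* if $\mu(A_j)\mu(A_j^c)\to0$ for every such sequence.

Let $\mathcal X$ be a standard Borel space. An *observable* is a measurable map $g:\Omega\to\mathcal X$. It generates the data
$$X_s(\omega)=g(s\omega),\qquad s\in G,$$
whose marginal distribution is $\nu=\mu\circ g^{-1}$. The term *ergodic process* is reserved for a stationary ergodic sequence $X_1,X_2,\ldots$.

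**Problem:** Given a family $\mathcal M$ of distributions on $\mathcal X$ and a map $\theta$ from $\mathcal M$ to a separable metric space $(Y,d)$, estimate $\theta(\nu)$ from finitely many observations, knowing that $\nu\in\mathcal M$.

In density estimation, $\mathcal M$ consists of the absolutely continuous laws on $\mathbb R$, $Y=L_1(\mathbb R)$, and $\theta(\nu)$ is the density of $\nu$. The choice $Y=\{0,1\}$ gives hypothesis testing.

**Definition:** A *procedure* is a sequence of Borel maps $\Phi_n:\mathcal X^{F_n}\to Y$, with each $F_n\subseteq G$ finite. For processes we take $F_n=\{1,\ldots,n\}$. The procedure is *weakly consistent* for $g$ if $\Phi_n(X_s:s\in F_n)\to\theta(\nu)$ in probability, and *strongly consistent* if the convergence is almost sure. It is *quantized* if $\Phi_n$ sees each observation only through a finite Borel partition of $\mathcal X$, which may depend on $n$.

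**Definition:** The parameter $\theta$ is weakly (strongly) *estimable from the system $\Omega$* if some procedure is weakly (strongly) consistent for every observable of $\Omega$ with marginal in $\mathcal M$. Estimability from ergodic processes, and from i.i.d. processes, is defined in the same way.

**Remark:** A procedure for $\Omega$ may be designed with complete knowledge of $\mu$ and of the action. Only $g$ and $\omega$ are hidden from it.

Györfi (1981) and Györfi and Lugosi (1992) asked whether ergodicity suffices for density estimation. Adams and Nobel (1998) settled the question.

**Theorem A** *Let $\mathcal M$ consist of the absolutely continuous laws on $[0,1]$. Neither the density, as an element of $L_1$, nor the Lebesgue measure of the support is weakly estimable from ergodic processes.*

Their processes are built from adding machines, and they remark that a modified construction gives mixing examples. Nobel (1999) derived negative results for regression and classification. Positive results under restrictions on the model were given by Nobel, Morvai and Kulkarni (1998) and Nobel (2006).

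One may hope instead to gain something by restricting the dynamics. For questions about the whole process the evidence is divided. Bernoulli processes can be estimated in the $\bar d$ distance while general ergodic processes cannot (Ornstein and Weiss (1990)), yet the two-sample problem remains unsolvable for Bernoulli processes (Ryabko (2010)). For the marginal distribution, the remark of Adams and Nobel suggests the following question.

> Is there a parameter of the marginal distribution that cannot be estimated under ergodicity alone, but can be estimated when the underlying system is known to be mixing, or Bernoulli, or is known exactly?

For time series there is none. Theorem 3 shows that a procedure consistent for the observables of any one nonatomic ergodic transformation can be converted into a procedure consistent for all ergodic processes. Thus every impossibility theorem for a marginal parameter already holds on the adding machine, on an irrational rotation, and on a Bernoulli shift. The theorem covers weak and strong consistency separately. These notions differ for general families of ergodic processes (Yao (2026)).

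For general $G$, the conversion is possible for all parameters precisely when the system is not strongly ergodic. For weakly consistent quantized procedures we obtain a complete classification. A nonatomic ergodic system permits the estimation of exactly the same marginal parameters as i.i.d. sampling, or else exactly the same ones as arbitrary ergodic sampling.

These results concern one-dimensional marginals and arbitrary measurable observables. They do not address assumptions that restrict $g$, such as smoothness or decay of mixing coefficients.

The closest precedents known to us concern averages. Krengel (1978) found arbitrarily slow convergence of ergodic averages in every aperiodic ergodic system, and Conze (1973) transferred maximal inequalities from one aperiodic system to all others. Austern and Orbanz (2022) studied estimation by averaging under group invariance. Here the procedure is an arbitrary Borel map, and it must be changed in the course of the transfer.

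The proof borrows the slowly varying coin tosses of Jones and Schmidt (1987), the theorem of Dye (1959), and a covering argument of the kind used by Katznelson and Weiss (1982). Its use of Baire's theorem is modeled on the locking sequences of Blum and Blum (1975).

Section 2 treats strongly ergodic systems. The transfer theorem is proved in Section 3, and its consequences are collected in Section 4.

## 2 Two Results for Strongly Ergodic Systems

Fix a probability $p$ on $G$ with $p(s)>0$ for all $s$. For $h:\Omega\to\mathbb R^k$ set
$$\partial h=\sum_s p(s)\int|h(s\omega)-h(\omega)|_1\,d\mu,$$
and write $\partial A$ when $h$ is the indicator of $A$. Let
$$\varphi(\delta)=\sup\{\mu(A)\mu(A^c):\partial A\le\delta\}.$$
The system is strongly ergodic if and only if $\varphi(\delta)\to0$ as $\delta\to0$.

Given an observable $g$, a Borel partition $C_1,\ldots,C_k$ of $\mathcal X$, and a probability $w$ on $G$, let $H^w(\omega)$ be the probability vector with entries $\sum_s w(s)I\{g(s\omega)\in C_j\}$. Its mean is $\bar\nu=(\nu(C_j))_{j\le k}$, and $|H^w-H^{w'}|_1\le|w-w'|_1$. Put
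$$w_t=\frac1t\sum_{i=0}^{t-1}p^{*i}.$$

The next lemma combines a familiar entropy argument (see Benjamini, Duminil-Copin, Kozma and Yadin (2015)) with the random hyperplanes of Goemans and Williamson (1995).

**Lemma 1** *Let $H=H^{w_t}$ and $\delta=(2t^{-1}\log k)^{1/2}+2/t$. Then $\partial H\le\delta$, and*
$$\int|H-\bar\nu|_1\,d\mu\le13\big(\varphi(\delta^{1/4})+\delta^{1/4}\big).$$

**Proof:** Let $V_i=H^{p^{*i}}$, so that $V_{i+1}(\omega)=\sum_sp(s)V_i(s\omega)$. Writing Ent for entropy and KL for divergence,
$$\int \mathrm{Ent}(V_{i+1})\,d\mu-\int\mathrm{Ent}(V_i)\,d\mu=\sum_sp(s)\int \mathrm{KL}\big(V_i(s\omega)\,\|\,V_{i+1}(\omega)\big)\,d\mu .$$
The left sides sum to at most $\log k$. By the inequalities of Pinsker and Jensen, the average of $|V_i(s\omega)-V_{i+1}(\omega)|_1$ over $i<t$, $s$ and $\omega$ is at most $(2t^{-1}\log k)^{1/2}$. Since $|V_t-V_0|_1\le2$, the first claim follows.

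Let $u(\omega)$ be the Euclidean unit vector whose entries are the square roots of those of $H(\omega)$. For a standard Gaussian vector $\gamma$, let $A_\gamma=\{\omega:\langle u(\omega),\gamma\rangle>0\}$. The probability that $A_\gamma$ separates $\omega$ from $\omega'$ is the angle between $u=u(\omega)$ and $u'=u(\omega')$, divided by $\pi$. As $|u-u'|_2^2\le|H-H'|_1\le2|u-u'|_2$, this probability lies between $|H-H'|_1/2\pi$ and $|H-H'|_1^{1/2}/2$. Therefore $E\,\partial A_\gamma\le\delta^{1/2}/2$, and
$$\int|H-\bar\nu|_1\,d\mu\le\iint|H(\omega)-H(\omega')|_1\,d\mu\, d\mu\le4\pi\,E\big[\mu(A_\gamma)\mu(A_\gamma^c)\big].$$
By Markov's inequality, $\partial A_\gamma\le\delta^{1/4}$ with probability at least $1-\delta^{1/4}$. This gives the second claim. □

Now let $\mathcal X=\mathbb R$. Divide $[-n,n)$ into intervals of length $1/n$, and choose a finitely supported probability $v_n$ on $G$ with $|v_n-w_{n^3}|_1\le1/n$. On each of these intervals $C$ define
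$$\hat f_n=n\sum_s v_n(s)I\{X_s\in C\},\tag{1}$$
and let $\hat f_n=0$ elsewhere. This quantized procedure depends on $G$, but not on the system.

**Theorem 1** *For every strongly ergodic $G$-system and every observable having a density $f$, $\int|\hat f_n-f|\,dx\to0$ almost surely.*

**Proof:** Apply Lemma 1 with $t=n^3$ to the $2n^2$ intervals and the complement of $[-n,n)$. Let $h_n=|H-\bar\nu|_1$. Then $\int h_n\,d\mu\to0$, and $\partial h_n\le\partial H=O(n^{-3/2}\sqrt{\log n})$ is summable.

Fix $\epsilon>0$. Since $\int_0^\infty\partial\{h_n>a\}\,da=\partial h_n$, there is $a_n\in[\epsilon,2\epsilon]$ such that $B_n=\{h_n>a_n\}$ has $\partial B_n\le\partial h_n/\epsilon$. Also $\mu(B_n)\to0$.

Suppose that $\beta=\mu(\limsup B_n)>0$. Let $A_N=B_N\cup\cdots\cup B_{N'}$, where $N'$ is the first index for which this union has measure greater than $\beta/2$. Then $\mu(A_N)\to\beta/2$, while $\partial A_N\le\sum_{n\ge N}\partial B_n\to0$. This contradicts strong ergodicity. Hence $h_n\to0$ almost surely.

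Let $f_n$ equal the average of $f$ on each interval, and zero off $[-n,n)$. Then $\int|\hat f_n-f_n|\,dx\le h_n+1/n$, and $f_n\to f$ in $L_1$. □

We will need a way to remove randomization. Fix a dense sequence $y_1,y_2,\ldots$ in $Y$. For a probability $R$ on $Y$, put $r(R,y)=\int\min\{1,d(\cdot,y)\}\,dR$. Let $\mathrm{ctr}_n(R)$ be the first $y_j$ with $r(R,y_j)<\inf_i r(R,y_i)+1/n$. This is a Borel function of $R$, and by the triangle inequality
$$\min\{1,d(\mathrm{ctr}_n(R),y)\}\le2r(R,y)+1/n\qquad\text{for all }y\in Y.\tag{2}$$

**Theorem 2** *Let $\Omega$ be a nonatomic strongly ergodic system. A parameter is weakly estimable from $\Omega$ by a quantized procedure if and only if it is weakly estimable from i.i.d. processes by a quantized procedure.*

**Proof:** Let $\Psi$ be quantized and consistent for i.i.d. processes, and consider the partition used by $\Psi_n$. By Lemma 1 there is a finitely supported $w$ such that $\int|H^w-\bar\nu|_1\,d\mu\le n^{-2}$ for every observable. Let $R_n(\omega)$ be the law of $\Psi_n$ applied to $n$ cells drawn independently from $H^w(\omega)$. Its expected total variation distance from the law of $\Psi_n$ under $\nu^n$ is at most $1/n$. By (2), $\mathrm{ctr}_n(R_n)$ is consistent for $\Omega$.

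Conversely, let $\Phi$ be quantized and consistent for $\Omega$. Refine its partitions so that they are nested and separate points. We may then embed $\mathcal X$ in $[0,1]$ so that the $k_n$ cells of the $n$th partition lie in disjoint closed intervals. Fix a uniform random variable $U$ on $\Omega$, and let $g$ be the quantile function of $\nu$ evaluated at $U$. The cell containing $g$ is determined by the position of $U$ among the partial sums of $\bar\nu$.

Given an i.i.d. sample of size $m$, replace $\bar\nu$ in this recipe by the empirical cell frequencies $\hat\nu$, and let $R_m$ be the resulting law of $\Phi_n$. Its total variation distance from the law of $\Phi_n$ under $g$ is at most $|F_n|k_n|\hat\nu-\bar\nu|_1$. This has expectation at most $|F_n|k_n^{3/2}m^{-1/2}$. Let $n=n(m)\to\infty$ so slowly that the last bound tends to zero, and use $\mathrm{ctr}_m(R_m)$. Both new procedures are quantized. □

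## 3 A Transfer Theorem

Throughout Sections 3.1 and 3.2, $\Omega$ is ergodic but not strongly ergodic. List the elements of $G$ as $s_1=e,s_2,\ldots$.

The plan is to spread an observed sample over $\Omega$, creating an artificial observable to which a given procedure $\Phi$ can be applied. The artificial observable has the wrong marginal, so consistency says nothing about it directly. We show that the artificial observables arising from different samples can be glued into one observable having exactly the right marginal.

### 3.1 Slowly Varying Coin Tosses

The measure $\mu$ is nonatomic. Otherwise $G$ would permute the finitely many atoms of largest mass, these would carry $\mu$, and the system would be strongly ergodic. The following lemma is essentially due to Jones and Schmidt (1987).

**Lemma 2** *Let $\mathcal C$ be a finite partition of $\Omega$, let $S\subseteq G$ be finite, and let $\eta>0$. There is a sequence $b=(b_1,b_2,\ldots)$ of independent fair bits on $\Omega$, independent of $\mathcal C$, such that*

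*(i) for each $s\in G$ and almost every $\omega$, the sequences $b(s\omega)$ and $b(\omega)$ differ in finitely many places;*

*(ii) outside a set of measure $\eta$, $b(s\omega)=b(\omega)$ for all $s\in S$.*

**Proof:** There are asymptotically invariant functions $u_j:\Omega\to\{-1,1\}$ whose means tend to some $a\in(-1,1)$. Every weak limit point of $(u_j)$ in $L_2$ is invariant, so $u_j\to a$ weakly. A product of $q$ such functions, with large and rapidly increasing indices, is therefore nearly invariant and has mean close to $a^q$.

It follows that there are asymptotically invariant sets $A_j$ with $\mu(A_j)\to1/2$. Their indicators tend weakly to $1/2$ for the same reason. Given a finite partition, we can thus change $A_j$ on a set of measure $o(1)$ so that it bisects every cell.

Choose $b_i$ recursively to bisect each cell of the partition generated by $\mathcal C,b_1,\ldots,b_{i-1}$, and so that
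$$\mu\{b_i\circ s\ne b_i\text{ for some }s\in S\cup\{s_1,\ldots,s_i\}\}<\eta2^{-i}.$$
Then (ii) holds, and (i) follows from the Borel–Cantelli lemma. □

Two binary sequences are *tail equivalent* if they differ in finitely many places. We use the theorem of Dye (1959) in the following form.

**Theorem B** *Given an invertible ergodic transformation of a nonatomic standard probability space, there is a measure isomorphism from $\{0,1\}^{\mathbb N}$, with the fair coin measure, onto that space which, after invariant null sets are removed, carries tail equivalence classes onto orbits.*

### 3.2 Copies and Arrangements

Embedding $\mathcal X$ as a Borel subset of $[0,1]$, we may assume that $\mathcal X=[0,1]$. Let $W=[0,1]^{\mathbb Z}$, with shift $(Tx)_i=x_{i+1}$ and metric
$$\rho(x,x')=\sum_i2^{-|i|-2}|x_i-x_i'|.$$
Every ergodic process has a two-sided extension, whose law is an ergodic measure on $W$.

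Let $\mathcal L$ be the space of pairs $\xi=(\sigma,c)$, where $\sigma:\Omega\to W$ and $c=(c_s):\Omega\to\mathbb Z^G$ are measurable. Pairs that agree almost everywhere are identified. The metric
$$D(\xi,\xi')=\int\rho(\sigma,\sigma')\,d\mu+\sum_{j\ge1}2^{-j}\mu\{c_{s_j}\ne c'_{s_j}\}$$
is bounded by 2 and makes $\mathcal L$ complete and separable. Pairs taking finitely many values are dense.

Each $\xi$ determines the observable $g_\xi(\omega)=\sigma(\omega)_0$. For finite $F\subseteq G$ and Borel $E\subseteq[0,1]^F$, write
$$\mu_\xi(E)=\mu\{\omega:(g_\xi(s\omega))_{s\in F}\in E\}.$$

**Definition:** Let $P$ be an ergodic measure on $W$. A *copy* of $P$ is a pair $\xi\in\mathcal L$ such that

(C1) $\sigma$ has law $P$;

(C2) $\sigma(s\omega)=T^{c_s(\omega)}\sigma(\omega)$ almost everywhere, for each $s$;

(C3) for each finite $S\subseteq G$ and $\eta>0$ there is a bounded measurable $\ell:\Omega\to\mathbb Z$ such that, outside a set of measure $\eta$, $c_s=\ell\circ s-\ell$ for all $s\in S$.

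The set of copies is denoted by $\mathcal H_P$. The observable of a copy reads one sample path of $P$ in a scrambled order, possibly with repetitions. It has the same one-dimensional marginal as $P$. We fix $P$ for the rest of this subsection.

**Lemma 3** *The set $\mathcal H_P$ is closed in $\mathcal L$. For every finite $F$ and Borel $E\subseteq[0,1]^F$, the function $\xi\mapsto\mu_\xi(E)$ is continuous on $\mathcal H_P$.*

**Proof:** Each of (C1)–(C3) is preserved under convergence in measure.

Suppose that $\xi^j\to\xi$ in $\mathcal H_P$, and let $B\subseteq W$ be Borel. Approximating $I_B$ in $L_1(P)$ by continuous functions and using (C1), we find that $I_B(\sigma^j)\to I_B(\sigma)$ in measure. By (C2), the event defining $\mu_\xi(E)$ is the disjoint union over $a\in\mathbb Z^F$ of the events
$$\{(c_s)_{s\in F}=a\}\cap\{(\sigma_{a_s})_{s\in F}\in E\}.$$
The measure of each of these converges. Since $(c^j_s)_{s\in F}\to(c_s)_{s\in F}$ in measure, finitely many $a$ account for all but an arbitrarily small probability, uniformly in large $j$. □

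For $x\in W$ and bounded measurable $\kappa:\Omega\to\mathbb Z$, define an element of $\mathcal L$ by
$$[x,\kappa]=\big(T^{\kappa(\cdot)}x,\ (\kappa\circ s-\kappa)_{s\in G}\big).$$
Its observable is $\omega\mapsto x_{\kappa(\omega)}$. For integers $j$ and maps $\kappa,\kappa'$,
$$[x,j+\kappa]=[T^jx,\kappa],\qquad D([x,\kappa],[x,\kappa'])\le3\mu\{\kappa\ne\kappa'\}.\tag{3}$$

An *$m$-arrangement* is a map $\kappa$ that is uniformly distributed on $\{1,\ldots,m\}$. Fix a countable set $K_m$ of $m$-arrangements that is dense among them for the distance $\mu\{\kappa\ne\kappa'\}$. Let $\lambda$ be Lebesgue measure on $(0,1]$.

**Lemma 4** *Let $(x,v)\mapsto\kappa_{x,v}$ be a Borel choice, for $x\in W$ and $v\in(0,1]$, among finitely many bounded maps $\Omega\to\mathbb Z$. Suppose that $T^{\kappa_{x,v}(\omega)}x$ has law $P$ under $P\times\lambda\times\mu$. Then for every $\zeta\in\mathcal L$, finite $F\subseteq G$ and $\eta>0$ there is $\xi\in\mathcal H_P$ such that*
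$$D(\xi,\zeta)\le\iint D([x,\kappa_{x,v}],\zeta)\,dP\,d\lambda+\eta$$
*and, for every Borel $E\subseteq[0,1]^F$,*
$$\mu_\xi(E)\ge\iint\mu_{[x,\kappa_{x,v}]}(E)\,dP\,d\lambda-\eta .$$

**Proof:** By approximation we may assume that $\zeta$ takes finitely many values. Choose $r$ with $2^{-r}<\eta/2$, and let $S=F\cup\{s_1,\ldots,s_r\}$. Let $\mathcal C$ be the finite partition generated by $\zeta$ and the maps $\kappa_{x,v}\circ s$ with $s\in S$. Take $b$ from Lemma 2, with $\eta/4$ in place of $\eta$.

The product of $(W,P,T)$ with a two-sided fair coin shift is ergodic and nonatomic, hence aperiodic. Map the even-numbered bits of $b$ into this product by Theorem B. Call the result $\tilde Z$, and let $Z$ be its component in $W$. Let $V$ be the number whose binary digits are the odd-numbered bits. Then $(Z,V)$ has law $P\times\lambda$ and is independent of $\mathcal C$.

By Lemma 2(i), $\tilde Z(s\omega)$ is obtained from $\tilde Z(\omega)$ by a unique number $a_s(\omega)\in\mathbb Z$ of shifts. Define
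$$k(\omega)=\kappa_{Z(\omega),V(\omega)}(\omega),\qquad\sigma=T^kZ,\qquad c_s=a_s+k\circ s-k,$$
and let $\xi=(\sigma,c)$. Independence and the hypothesis give (C1), and (C2) is immediate.

To check (C3), let $\tilde Z_j$ be the point obtained when the first $j$ even-numbered bits are replaced by zeros. Let $\ell_j$ be the number of shifts leading from $\tilde Z_j$ to $\tilde Z$. For each $s$, almost surely $a_s=\ell_j\circ s-\ell_j$ for all large $j$. A suitable truncation of $\ell_j+k$ thus gives (C3).

Outside a set of measure $\eta/4$, the pair $(Z,V)$ is unchanged by every $s\in S$, and $a_s=0$ for these $s$. There the quantities
$$\sigma(\omega),\qquad (c_s(\omega))_{s\in S},\qquad (g_\xi(s\omega))_{s\in F}$$
agree with the corresponding quantities for $[x,\kappa_{x,v}]$, taken at $(x,v)=(Z(\omega),V(\omega))$. The latter quantities, and $\zeta(\omega)$, depend only on $(x,v)$ and the cell of $\mathcal C$ containing $\omega$. By independence, integrals involving them may be computed under $P\times\lambda\times\mu$. Both inequalities follow. The error in the first is at most $2(\eta/4)+2^{-r}$, and in the second it is at most $\eta/4$. □

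The next lemma shows that the location of $\mathcal H_P$ inside $\mathcal L$ can be learned from a sample path. Define
$$\Delta_m(x,\zeta)=\inf_{\kappa\in K_m}D([x,\kappa],\zeta).$$
This is Borel in $x$. By (3), it equals the infimum over all $m$-arrangements.

**Lemma 5** *The set $\mathcal H_P$ is nonempty. For each $\zeta\in\mathcal L$,*
$$\Delta_m(x,\zeta)\to\mathrm{dist}(\zeta,\mathcal H_P)\quad\text{for $P$-almost every }x.$$

**Proof:** *Lower bound.* Let $\kappa$ be an $m$-arrangement and $\kappa'$ an $m'$-arrangement. Take $V$ as in the proof of Lemma 4, for the two maps $\kappa$ and $m+\kappa'$. The map equal to $\kappa$ on $\{V\le m/(m+m')\}$, and to $m+\kappa'$ elsewhere, is an $(m+m')$-arrangement. The last paragraph of that proof, with $Z$ replaced by the constant $x$, shows that
$$(m+m')\Delta_{m+m'}(x,\zeta)\le m\,\Delta_m(x,\zeta)+m'\Delta_{m'}(T^mx,\zeta).$$
By the subadditive ergodic theorem (Kingman (1968)), $\Delta_m(x,\zeta)$ converges almost surely to $\inf_m\int\Delta_m(x,\zeta)\,dP$.

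Fix $m$, and let $\kappa_x$ minimize $D([x,\kappa],\zeta)$ among the first $j$ elements of $K_m$. Under $P\times\mu$, the variable $\kappa_x(\omega)$ is uniform and independent of $x$, so Lemma 4 applies. In particular $\mathcal H_P\neq\emptyset$. Letting $j\to\infty$ gives
$$\mathrm{dist}(\zeta,\mathcal H_P)\le\int\Delta_m(x,\zeta)\,dP .$$

*Upper bound.* By the triangle inequality, it suffices to show that $\Delta_m(x,\xi)\to0$ almost surely for each $\xi=(\sigma,c)\in\mathcal H_P$.

Fix $\eta>0$, and let $S=\{s_1,\ldots,s_r\}$ with $2^{-r}<\eta$. Take $\ell$ from (C3), with $|\ell|\le h$ for an integer $h$, and put $z=T^{-\ell}\sigma$. Outside a set of measure $\eta$, we have $c_s=\ell\circ s-\ell$ and $z\circ s=z$ for all $s\in S$.

For $|l|\le h$, the measure $B\mapsto\mu\{z\in B,\ell=l\}$ is at most $P$. Let $\psi_l:W\to[0,1]$ be its density. Since $T^\ell z$ has law $P$,
$$\sum_{|l|\le h}\psi_l(T^{-l}x)=1\quad\text{for $P$-almost every }x.\tag{4}$$
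Choose a finite Borel partition of $W$ such that, for every cell $A$ and every $|l|\le h$, the set $T^lA$ has diameter less than $\eta$ and $\psi_l$ varies by less than $\eta/(2h+1)$ on $A$.

Almost every $x$ has an orbit that avoids the null cells, satisfies (4) throughout, and visits each cell $A$ with frequency $P(A)$. Fix such an $x$, and let $m$ be large. Let $N_A$ be the number of $j\in\{1,\ldots,m\}$ with $T^jx\in A$.

Write $A(\omega)$ for the cell containing $z(\omega)$. By Lemma 2 there is a uniform variable $V$, independent of $(A(\omega),\ell(\omega))$, that is unchanged by all $s\in S$ outside a set of measure $\eta$. Let $J(\omega)$ be the time of the $\lceil V(\omega)N_{A(\omega)}\rceil$-th visit of $Tx,\ldots,T^mx$ to $A(\omega)$, and set $\kappa=J+\ell$.

The points $T^Jx$ and $z$ lie in the same cell, so $\rho(T^\kappa x,\sigma)<\eta$. Outside a set of measure $2\eta$ we have $J\circ s=J$ and $\kappa\circ s-\kappa=c_s$ for all $s\in S$. Hence
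$$D([x,\kappa],\xi)\le4\eta .$$

It remains to make $\kappa$ uniform. If $1\le j\le m$ and $T^jx\in A$, then
$$m\,\mu\{J=j,\ \ell=l\}=\frac m{N_A}\int_A\psi_l\,dP\ \ge\ \psi_l(T^jx)-\frac\eta{2h+1}-o(1),$$
uniformly in $j$. For $h<i\le m-h$, put $j=i-l$, sum over $l$, and apply (4) at $T^ix$. This gives
$$m\,\mu\{\kappa=i\}\ge1-\eta-o(1).$$
As $\mu$ is nonatomic, for large $m$ we can turn $\kappa$ into an $m$-arrangement by changing it on a set of measure at most $2\eta$. By (3), $\limsup_m\Delta_m(x,\xi)\le10\eta$. Finally, let $\eta\to0$ along a sequence. □

The last lemma is a maximal inequality. An event that is unlikely for all copies near $\xi_0$ is, for most sample paths, unlikely for *every* arrangement near $\xi_0$.

**Lemma 6** *For every $\xi_0\in\mathcal H_P$ and $\delta>0$ there is an integer $m_0$ with the following property. Let $F\subseteq G$ be finite and $E\subseteq[0,1]^F$ be Borel. Let $B$ be the set of $x$ for which there are $m\ge m_0$ and $\kappa\in K_m$ with*
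$$D([x,\kappa],\xi_0)<\delta\quad\text{and}\quad\mu_{[x,\kappa]}(E)\ge1/2 .\tag{5}$$
*Then*
$$P(B)\le2\sup\{\mu_\xi(E):\xi\in\mathcal H_P,\ D(\xi,\xi_0)<2\delta\}.$$

**Proof:** By Lemma 5 there are an integer $q$ and a Borel choice $x\mapsto\kappa^0_x$, among finitely many elements of $K_q$, such that
$$\int D([x,\kappa^0_x],\xi_0)\,dP<\delta/3 .$$
Choose $m_0$ with $4q/m_0<\delta/3$.

It is enough to bound $P(B')$, where $B'$ is defined like $B$ using only finitely many pairs $(m,\kappa)$, all with $m_0\le m\le m_1$. For $x\in B'$, let $(m(x),\kappa_x)$ be the first of these pairs satisfying (5).

Let $L>m_1$ be a multiple of $q$. For each $x$ we divide $\{1,\ldots,L\}$ into pieces of three kinds. To each piece we attach a map on $\Omega$ that is uniformly distributed on that piece.

1. Scan $j=0,\ldots,L-m_1$. On finding $T^jx\in B'$, select the interval $(j,j+m(T^jx)]$, attach $j+\kappa_{T^jx}$, and resume the scan at $j+m(T^jx)$.
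2. Select each interval $(iq,(i+1)q]$ that misses all pieces of the first kind, and attach $iq+\kappa^0_{T^{iq}x}$.
3. Make each remaining point a piece, and attach the constant map.

The total length of the pieces of the first kind is at least the number of $j\in\{0,\ldots,L-m_1\}$ with $T^jx\in B'$. There are at most $L/m_0$ such pieces, so there are at most $2qL/m_0$ pieces of the third kind.

Let $\kappa_{x,v}$ be the map attached to the piece containing $\lceil vL\rceil$. For each $x$, the variable $\kappa_{x,v}(\omega)$ is uniform on $\{1,\ldots,L\}$ under $\lambda\times\mu$. Thus the hypothesis of Lemma 4 holds. Adding the contributions of the three kinds of pieces, and using (3) and stationarity,
$$\iint D([x,\kappa_{x,v}],\xi_0)\,dP\,d\lambda\le\delta+\frac\delta3+\frac{4q}{m_0}<\frac{5\delta}3 .$$
The pieces of the first kind alone give
$$\iint\mu_{[x,\kappa_{x,v}]}(E)\,dP\,d\lambda\ge\frac12\Big(1-\frac{m_1}L\Big)P(B').$$
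Apply Lemma 4 with $\zeta=\xi_0$ and $\eta<\delta/3$. Then let $\eta\to0$ and $L\to\infty$. □

### 3.3 Main Result

**Theorem 3** *Let $\Omega$ be an ergodic $G$-system that is not strongly ergodic. Let $\mathcal M$ be any family of distributions on $\mathcal X$, and let $\theta$ be any map from $\mathcal M$ to a separable metric space. The following are equivalent.*

*(a) $\theta$ is weakly estimable from $\Omega$.*

*(b) $\theta$ is weakly estimable from ergodic processes.*

*(c) For every countable monoid $G'$, a single procedure is weakly consistent for all observables, with marginal in $\mathcal M$, of all ergodic $G'$-systems.*

*The equivalence also holds with "strongly" in place of "weakly" throughout. Both versions remain true if all procedures are required to be quantized.*

**Proof:** Clearly (c) implies (a). Assume (a), and let $\Phi$ be a consistent procedure for $\Omega$. We prove (b) in four steps.

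*Step 1: The procedure.* Fix a dense sequence $\zeta_1,\zeta_2,\ldots$ in $\mathcal L$. Given $x_1,\ldots,x_m$, round these values down to multiples of $1/m$ and put zeros in all other coordinates, obtaining $\bar x\in W$. For $\kappa\in K_m$, let
$$D_m(\kappa,t)=D([\bar x,\kappa],\zeta_t).$$
Call a pair $(y_j,k)$ *acceptable* if for every $t\le k$ there is $\kappa\in K_m$ such that
$$D_m(\kappa,t)<\inf_{\kappa'\in K_m}D_m(\kappa',t)+\frac1k\tag{6}$$
and
$$\mu\Big\{\omega:d\big(\Phi_m(x_{\kappa(s\omega)}:s\in F_m),\,y_j\big)<\frac1k\Big\}>\frac12 .\tag{7}$$
Let $k_m$ be the largest $k\le m$ occurring in an acceptable pair. Let $\Psi_m(x_1,\ldots,x_m)$ be the first $y_j$ for which $(y_j,k_m)$ is acceptable. If there is no such $k$, set $k_m=0$ and $\Psi_m=y_1$.

All quantifiers range over countable sets, so $\Psi_m$ is Borel. It is quantized if $\Phi_m$ is.

Fix an ergodic law $P$ with marginal $\nu\in\mathcal M$, and write $y^*=\theta(\nu)$. If $x$ is the full sample path, then
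$$D([\bar x,\kappa],[x,\kappa])=\frac1m\sum_{j=1}^m\rho(T^j\bar x,T^jx)\le\frac2m\qquad\text{for all }\kappa\in K_m.\tag{8}$$
By Lemma 5, almost surely
$$\inf_{\kappa\in K_m}D_m(\kappa,t)\to\mathrm{dist}(\zeta_t,\mathcal H_P)\qquad\text{for every }t.\tag{9}$$

To treat both modes of convergence together, define the *size* of a sequence of events $(B_m)$ to be $\limsup P(B_m)$ in the weak case, and $P(\limsup B_m)$ in the strong case. Size is finitely subadditive. It vanishes if almost surely only finitely many of the events occur.

*Step 2: Neighborhoods on which $\Phi$ is reliable.* Let $E_n^\epsilon=\{d(\Phi_n,y^*)\ge\epsilon\}\subseteq[0,1]^{F_n}$. Let $B_m(\xi_0,\delta,\epsilon)$ be the set of $x$ for which some $\kappa\in K_m$ satisfies
$$D([x,\kappa],\xi_0)<\delta\quad\text{and}\quad\mu_{[x,\kappa]}(E_m^\epsilon)\ge1/2 .$$

We claim that for all $\epsilon,\beta>0$ and every nonempty relatively open $O\subseteq\mathcal H_P$, there are $\xi_0\in O$ and $\delta>0$ such that $(B_m(\xi_0,\delta,\epsilon))$ has size at most $\beta$.

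In the weak case put
$$C_N=\{\xi\in\mathcal H_P:\mu_\xi(E_n^\epsilon)\le\beta/2\text{ for all }n\ge N\}.$$
In the strong case replace $E_n^\epsilon$ by $E_N^\epsilon\cup\cdots\cup E_n^\epsilon$, regarded as an event in the coordinates $F_N\cup\cdots\cup F_n$. The sets $C_N$ are closed by Lemma 3. They cover $\mathcal H_P$, because each $g_\xi$ is an observable of $\Omega$ with marginal $\nu$.

As $\mathcal H_P$ is complete, Baire's theorem gives $N$, $\xi_0\in O$ and $\delta>0$ such that $C_N$ contains every copy within distance $2\delta$ of $\xi_0$. Take $m_0$ from Lemma 6, and let $N'=\max(N,m_0)$. In the weak case, that lemma with $E=E_m^\epsilon$ gives $P(B_m)\le\beta$ for every $m\ge N'$. In the strong case, with $E=E_N^\epsilon\cup\cdots\cup E_n^\epsilon$, it gives $P(B_{N'}\cup\cdots\cup B_n)\le\beta$ for every $n\geq N'$. This proves the claim.

*Step 3: For each $k$, the events $\{k_m<k\}$ have size zero.* Put $\epsilon=1/2k$, choose $y_j$ with $d(y_j,y^*)<\epsilon$, and fix $\beta>0$. For each $t\le k$, Step 2 gives $\xi_t\in\mathcal H_P$ and $\delta_t>0$ such that
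$$D(\xi_t,\zeta_t)<\mathrm{dist}(\zeta_t,\mathcal H_P)+1/2k$$
and $(B_m(\xi_t,\delta_t,\epsilon))$ has size at most $\beta/k$.

By Lemma 5, almost surely there are $\kappa_{m,t}\in K_m$ with $D([x,\kappa_{m,t}],\xi_t)\to0$. By (8) and (9), these arrangements satisfy (6) for all large $m$. For large $m$ they also satisfy (7), unless $x\in B_m(\xi_t,\delta_t,\epsilon)$. Thus $(y_j,k)$ is acceptable outside a sequence of events of size at most $\beta$. Since $\beta$ is arbitrary, the assertion follows.

*Step 4: Consistency.* Fix $\epsilon,\beta>0$, and take $\xi_0,\delta$ from Step 2 with $O=\mathcal H_P$. Choose $t$ with $D(\zeta_t,\xi_0)<\delta/4$, and an integer $k>\max(t,4/\delta,1/\epsilon)$.

If $k_m\ge k$, there is $\kappa\in K_m$ satisfying (6) and (7) for this $t$ and the pair $(\Psi_m,k_m)$. By (9), almost surely for large $m$ any such $\kappa$ has $D_m(\kappa,t)<\delta/2$. By (8) it then has $D([x,\kappa],\xi_0)<\delta$, once $m>8/\delta$.

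Suppose also that $x\notin B_m(\xi_0,\delta,\epsilon)$. Then, with $\mu$-probability greater than $1/2$, the value $\Phi_m(x_{\kappa(s\omega)}:s\in F_m)$ lies within $\epsilon$ of $y^*$. By (7) it also lies within $\epsilon$ of $\Psi_m$ with $\mu$-probability greater than $1/2$. The two events intersect, so $d(\Psi_m,y^*)<2\epsilon$.

Together with Step 3, this shows that the events $\{d(\Psi_m,y^*)\ge2\epsilon\}$ have size at most $\beta$. As $\epsilon$ and $\beta$ are arbitrary, (b) follows.

It remains to show that (b) implies (c). Let $\Psi$ be consistent for ergodic processes. Let $\gamma_1,\gamma_2,\ldots$ be independent elements of $G'$ with a common law $p$ of full support, and put $\Gamma_i=\gamma_i\cdots\gamma_1$.

In any ergodic $G'$-system, with $\omega$ independent of the $\gamma_i$, the sequence $\Gamma_i\omega$ is a stationary Markov chain. A bounded function satisfying $h=\sum_s p(s)\,h\circ s$ has $\sum_sp(s)\|h\circ s-h\|_2^2=0$, and is therefore constant. Hence the chain is ergodic (see Kakutani (1951)). For any observable $g$ with marginal $\nu$, the sequence $g(\Gamma_i\omega)$ is thus an ergodic process with marginal $\nu$.

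Choose a finite $F_n'\subseteq G'$ that contains $\Gamma_1,\ldots,\Gamma_n$ with probability at least $1-1/n$. Let $R_n(\omega)$ be the conditional law, given $\omega$, of $\Psi_n(g(\Gamma_1\omega),\ldots,g(\Gamma_n\omega))$, with this value replaced by $y_1$ when one of $\Gamma_1,\ldots,\Gamma_n$ lies outside $F_n'$. Then $R_n$ is a Borel function of $(X_s:s\in F_n')$, and this function does not depend on the system.

In the weak case, $r(R_n,\theta(\nu))\to0$ in mean. In the strong case it tends to zero almost surely, by Fubini's theorem and bounded convergence. By (2), $\mathrm{ctr}_n(R_n)$ is the required procedure. It is quantized if $\Psi$ is. □

**Remark:** The procedure of Step 1 establishes existence. No claim is made about its computational cost or its rate of convergence.

## 4 Some Consequences

We first answer the question raised in the Introduction.

**Corollary 1** *Let $\tau$ be an ergodic transformation, invertible or not, of a nonatomic standard probability space. Let $\mathcal P$ be a family of ergodic processes containing $g(\tau^i\omega)$, $i\geq1$, for every observable $g$. If some procedure is weakly (strongly) consistent for the members of $\mathcal P$ with marginal in $\mathcal M$, then $\theta$ is weakly (strongly) estimable from ergodic processes.*

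**Proof:** By Theorem 3 it suffices to show that $\tau$ is not strongly ergodic. If $\tau$ is invertible, the lower halves of tall Rokhlin towers are asymptotically invariant and have measure tending to $1/2$. In general, take such sets in the natural extension. Each can be approximated by a shift of a set from the original $\sigma$-field, and shifting a set changes neither its measure nor its degree of invariance. □

The corollary applies when $\mathcal P$ consists of the mixing processes, the Kolmogorov processes, the Bernoulli processes, or the ergodic processes of entropy zero. In particular, Theorem A holds within each of these families.

For weak consistency it also applies to the causal processes $X_i=g(\varepsilon_i,\varepsilon_{i-1},\ldots)$ with i.i.d. innovations (see Wu (2005)), when no further condition is placed on $g$. Indeed, $(X_n,\ldots,X_1)$ is distributed as an initial segment of an observable of the one-sided Bernoulli shift.

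For density estimation there is a largest family of systems on which the problem is solvable.

**Corollary 2** *For a family of ergodic $G$-systems, the following are equivalent.*

*(i) Every member is strongly ergodic.*

*(ii) The histogram (1) is strongly $L_1$-consistent for every observable, with a density, of every member.*

*(iii) Each member has some procedure that is weakly $L_1$-consistent for all of its observables with a density.*

*From an ergodic system that is not strongly ergodic, even the Lebesgue measure of the support of an absolutely continuous law on $[0,1]$ is not weakly estimable.*

**Proof:** Theorem 1 shows that (i) implies (ii), which implies (iii). The remaining assertions follow from Theorems 3 and A. □

Thus the hypothesis of Theorem 3 cannot be weakened. For a strongly ergodic system, the density satisfies (a) but not (b).

Let $G$ now be a countably infinite group. A *factor of i.i.d.* is an observable of the Bernoulli shift on $[0,1]^G$, and a *mixing field* is an observable of a mixing $G$-system. We use two known facts. The Bernoulli shift is strongly ergodic if and only if $G$ is nonamenable (see Kechris and Tsankov (2008)). There is a mixing $G$-system that is not strongly ergodic if and only if $G$ has the Haagerup property (Cherix, Cowling, Jolissaint, Julg and Valette (2001), Chapter 2). Corollary 2 then yields the following.

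**Corollary 3** *Let $G$ be a countably infinite group. One procedure estimates the marginal density of every factor of i.i.d. having a density if and only if $G$ is nonamenable. One procedure does so for every mixing field having a density if and only if $G$ does not have the Haagerup property. Both statements hold for weak and for strong $L_1$-consistency.*

For example, on the free group with two generators, universal density estimation is possible for factors of i.i.d. and impossible for mixing fields.

Finally, Theorems 2 and 3 classify systems by what can be learned from them with finite precision.

**Corollary 4** *For a nonatomic ergodic system of a countable monoid, consider the collection of pairs $(\mathcal M,\theta)$ that are weakly estimable by quantized procedures. If the system is strongly ergodic, this is the collection for i.i.d. processes. Otherwise it is the collection for ergodic processes.*

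When $\mathcal X=\mathbb R$ these two collections are different, since by Theorems 1 and A the marginal density belongs to the first and not to the second.

## References

[1] T.M. Adams and A.B. Nobel (1998). On density estimation from ergodic processes. *Ann. Probab.*, 26 794-804.

[2] M. Austern and P. Orbanz (2022). Limit theorems for distributions invariant under groups of transformations. *Ann. Statist.*, 50 1960-1991.

[3] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin (2015). Disorder, entropy and harmonic functions. *Ann. Probab.*, 43 2332-2373.

[4] L. Blum and M. Blum (1975). Toward a mathematical theory of inductive inference. *Information and Control*, 28 125-155.

[5] P.-A. Cherix, M. Cowling, P. Jolissaint, P. Julg and A. Valette (2001). *Groups with the Haagerup Property.* Birkhäuser, Basel.

[6] J.-P. Conze (1973). Convergence des moyennes ergodiques pour des sous-suites. *Bull. Soc. Math. France, Mémoire*, 35 7-15.

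[7] H.A. Dye (1959). On groups of measure preserving transformations I. *Amer. J. Math.*, 81 119-159.

[8] M.X. Goemans and D.P. Williamson (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42 1115-1145.

[9] L. Györfi (1981). Strongly consistent density estimate from ergodic sample. *J. Multivariate Analysis*, 11 81-84.

[10] L. Györfi and G. Lugosi (1992). Kernel density estimation from ergodic sample is not universally consistent. *Comput. Stat. Data Anal.*, 14 437-442.

[11] V.F.R. Jones and K. Schmidt (1987). Asymptotically invariant sequences and approximate finiteness. *Amer. J. Math.*, 109 91-114.

[12] S. Kakutani (1951). Random ergodic theorems and Markoff processes with a stable distribution. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 247-261.

[13] Y. Katznelson and B. Weiss (1982). A simple proof of some ergodic theorems. *Israel J. Math.*, 42 291-296.

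[14] A.S. Kechris and T. Tsankov (2008). Amenable actions and almost invariant sets. *Proc. Amer. Math. Soc.*, 136 687-697.

[15] J.F.C. Kingman (1968). The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B*, 30 499-510.

[16] U. Krengel (1978). On the speed of convergence in the ergodic theorem. *Monatsh. Math.*, 86 3-6.

[17] A.B. Nobel (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Statist.*, 27 262-273.

[18] A.B. Nobel (2006). Hypothesis testing for families of ergodic processes. *Bernoulli*, 12 251-269.

[19] A.B. Nobel, G. Morvai and S.R. Kulkarni (1998). Density estimation from an individual numerical sequence. *IEEE Trans. Inform. Theory*, 44 537-541.

[20] D. Ornstein and B. Weiss (1990). How sampling reveals a process. *Ann. Probab.*, 18 905-930.

[21] D. Ryabko (2010). Discrimination between B-processes is impossible. *J. Theoret. Probab.*, 23 565-575.

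[22] W.B. Wu (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA*, 102 14150-14154.

[23] S. Yao (2026). Weak but not strong asymptotic testability. arXiv:2607.26476.
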